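# Near-Optimal Pass Complexity for Experimental Design: The Exponents 0, 1/3 and 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

In experimental design one chooses $k$ measurements from a pool of $n$ vectors in $\mathbb R^p$. When the pool is too large to store, the basic cost is the number of times it must be read.

We determine this number up to logarithmic factors. An $\alpha$-approximation takes $\widetilde\Theta((p/\alpha)^{1/3})$ passes for A/E/V/G-optimality, $\widetilde\Theta((p/\alpha)^{1/2})$ passes for general convex criteria, and polylogarithmically many for D-optimality. The algorithms store about $p^3+pk$ points. The lower bounds are unconditional, and hold for randomized algorithms with unlimited computation and $n/\mathrm{poly}(k)$ bits of memory.

The same construction shows that the exponent $1/3$ is optimal for $\ell_\infty$ regression, that covering semidefinite programs cannot be approximated in polylogarithmically many passes, and that exact linear programming in $p$ variables needs $\Omega(p)$ passes.

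## 1 Introduction

Let $x_1,\dots,x_n$ span $\mathbb R^p$, and let $f$ be a positive function on positive definite matrices, extended by $+\infty$ to singular ones. Given a budget $p\le k\le n$ and a multiplicity $1\le b\le k$, the experimental design problem is

$$\min\Big\{f\Big(\sum_i s_ix_ix_i^\top\Big):\ s\in\{0,\dots,b\}^n,\ \sum_i s_i\le k\Big\}.\tag{1.1}$$

Its continuous relaxation is

$$\inf\Big\{f\Big(\sum_i s_ix_ix_i^\top\Big):\ s\in[0,b]^n,\ \sum_i s_i\le k\Big\}.\tag{1.2}$$

Allen-Zhu, Li, Singh and Wang [1] showed that (1.2) can be rounded to (1.1) at a loss of $1+O(\sqrt{p/k})$. They ended with two questions. One was whether this loss is necessary, and [19] showed that it is. The other was how to solve (1.2) more efficiently, since the relaxation was the bottleneck in their experiments. We settle the second question when cost is measured in passes over the pool.

### 1.1 Motivations

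**Large pools.** A typical solver keeps a few $p\times p$ matrices, scans the pool to score every candidate, and repeats. It matters whether the number of scans must grow with $p$, and whether sampling or sketching can avoid that growth.

**Chebyshev regression.** Designing for a single coefficient is dual to $\ell_\infty$ regression [10]. Several different methods solve that problem to constant accuracy in a cube-root number of least-squares steps [6, 7, 11], and $\widetilde O(p^{1/3})$ steps suffice [14]. A step is one pass whenever the weight of a row can be recomputed from that row and a small amount of stored data.

**Covering semidefinite programs.** For E-optimality with $b=k$, Problem (1.2) is a rescaling of
$$\min\Big\{\sum_iw_i:\ \sum_iw_ix_ix_i^\top\succeq I,\ w\ge0\Big\}.\tag{1.3}$$
A polylogarithmic iteration bound for such programs was announced in [13]. Its authors later reported an error and posed the question as open; see also [21].

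### 1.2 Notations, Assumptions and Our Main Results

We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. A *convex criterion* is a function $f$ with three properties, the first two taken from [1]:

- (A1) $f(A)\ge f(B)$ whenever $A\preceq B$;
- (A2) $f(tA)\le f(A)/t$ for $t\in(0,1)$;
- (C) $f$ is convex.

A *minimax criterion* is one of the form $f(\Sigma)=\max_{B\in\mathcal B}\langle B,\Sigma^{-1}\rangle$, where $\mathcal B\neq\{0\}$ is a compact convex set of positive semidefinite (PSD) matrices. Four classical examples are
$$f_A=\tfrac1p\mathrm{tr}\,\Sigma^{-1},\qquad f_E=\|\Sigma^{-1}\|_{\rm op},\qquad f_V=\tfrac1n\sum_ix_i^\top\Sigma^{-1}x_i,\qquad f_G=\max_ix_i^\top\Sigma^{-1}x_i .$$
We also consider $f_D=(\det\Sigma)^{-1/p}$.

In each pass an algorithm reads the pool in the same fixed order. It is charged for passes and memory, but not for computation. An *$\alpha$-approximation* outputs a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ with probability at least $2/3$. An algorithm that outputs a design can evaluate it in two further passes.

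**Theorem 1.1** (lower bounds). *Let $\alpha\ge1$, $k\ge3p$ and $\rho=p/(1000\,\alpha\ln n)$. Consider an $\alpha$-approximation for (1.1) or (1.2) that uses fewer than $n/(150kp^8)-\ln n$ bits of memory.*

*(a) For A-, E- and V-optimality it makes more than $\rho^{1/3}-2$ passes. The same holds for G-optimality if $b=1$ and $k>12\alpha p$.*

*(b) For some convex criterion that depends only on $n,p,k,\alpha$, it makes more than $\rho^{1/2}-2$ passes.*

*The hard pools have integer entries of magnitude $\mathrm{poly}(k)$.*

For $\alpha>1$ put $\varepsilon=(1-1/\alpha)/4$. From now on, $\widetilde O$ hides factors polynomial in $\log n$ and $1/\varepsilon$.

**Theorem 1.2** (algorithms). *With probability at least $2/3$, one can find an $\alpha$-approximate solution of (1.2) while storing $\widetilde O(p^3+pk)$ pool points. The solution is supported on the stored points. The number of passes is*

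*(a) $\widetilde O(1)$ for D-optimality;*

*(b) $\widetilde O(1+(p/\alpha)^{1/3})$ for A/E/V/G-optimality, and for any given minimax criterion;*

*(c) $\widetilde O(1+(p/\alpha)^{1/2})$ for any given convex criterion.*

Suppose $k$ is polynomial in $p$, $n$ is a sufficiently large polynomial in $p$, and $1.01\le\alpha\le p$. Then the two theorems agree up to powers of $\log p$.

*Remark* 1.3. Theorem 2.1 of [1] states the following. If $\eta\le1/3$, $k\ge5p/\eta^2$, and $f$ satisfies (A1) and (A2), then any solution of (1.2) with finite value can be rounded to a solution of (1.1) at a loss of $1+6\eta$. This rounding needs only the stored points. Theorem 1.2 therefore extends to (1.1) with no further pass.

**Theorem 1.4** (regression and linear programming). *There is a constant $C$ such that algorithms with fewer than $n/(Cp)^C-\ln n$ bits of memory need*

*(a) $\Omega((p/(\alpha\log n))^{1/3})$ passes to $\alpha$-approximate (1.3);*

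*(b) $\Omega((p/(\alpha^2\log n))^{1/3})$ passes to $\alpha$-approximate $\ell_\infty$ regression with $n$ rows and $p$ columns;*

*(c) $\lfloor(p-2)/3\rfloor$ passes to solve exactly a linear program with $p$ variables, $n$ constraints and $O(\log n)$-bit coefficients.*

### 1.3 Overview of Techniques

For the lower bound, take a graph of many disjoint paths running through $R$ layers. Following one path takes about $R$ passes. We assign nearly orthogonal vectors of dimension $p/R$ to the vertices of each layer, and let each edge be the difference of its endpoints. The resulting pool can be far larger than any fixed polynomial in $p$.

Distinct vertices have correlation $\delta\approx\sqrt{R/p}$. For minimax criteria these errors add linearly along the path, so the reduction works while $R\delta\ll1$. A general criterion can make them add in squares, so that $R\delta^2\ll1$ suffices. These two conditions give the exponents $1/3$ and $1/2$.

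For the upper bound, we use Clarkson's reweighting [8], under which each point violates the current dual solution only $O(\log n)$ times. In a long run, a typical round therefore has few violators in the optimal design, and those few must be violated heavily. Removing a heavy violation forces the dual solution to move. We select dual solutions of minimum norm or maximum entropy, which limits their total squared movement. Lemma 3.3 turns this conflict into the same two exponents.

### 1.4 Related Work

| paper | problem | result |
|---|---|---|
| [12] | design with repetition | factor $\widetilde O(p)$ by composable core-sets |
| [23] | $\ell_\infty$ regression | factor $\widetilde O(\sqrt p)$ in one pass |
| [14] | $\ell_\infty$ regression, constant accuracy | $\widetilde O(p^{1/3})$ least-squares steps |
| [3, 8] | exact linear programming | $O(pr)$ passes, memory $n^{1/r}\mathrm{poly}(p,\log n)$ |
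| **this paper** | A/E/V/G-optimality | $\widetilde\Theta((p/\alpha)^{1/3})$ passes |
| **this paper** | convex criteria | $\widetilde\Theta((p/\alpha)^{1/2})$ passes |
| **this paper** | exact linear programming | $\Omega(p)$ passes |

The closest lower bound in spirit is Nemirovski's cube-root bound for parallel convex optimization [18], which also uses a chain of nearly orthogonal directions. There, and in [6], an oracle hides the chain. Our algorithms see every constraint, so the chain must be hidden among other constraints.

Earlier multi-pass lower bounds cover exact linear programming in the plane [3] and exact weighted minimum cuts with subquadratic memory [2]. We know of no earlier bound polynomial in $p$ that survives both constant-factor approximation and arbitrary polynomial memory. Our Lemma 2.1 adapts the pointer-chasing argument of Nisan and Wigderson [20] to permutations.

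On the algorithmic side, Lemma 3.1 is a variant of Clarkson's argument, which was used for streams in [3]. Projections onto shrinking dual sets are familiar from level methods [15] and totally corrective boosting [22]. The new ingredient is Lemma 3.3, which combines the two. D-optimality with repetition was already known to need only logarithmically many iterations [9], and we include Theorem 1.2(a) to complete the classification.

## 2 Lower Bounds via Pointer Chasing

Let $N$ be even, and let $\sigma_1,\dots,\sigma_R$ be permutations of $[N]$. Put $a_1=1$ and $a_{t+1}=\sigma_t(a_t)$. Call the instance *even* or *odd* according to the parity of $a_{R+1}$.

**Lemma 2.1** (main chasing lemma). *Suppose a stream consists of segments $R,R-1,\dots,1$ in this order, and segment $t$ depends only on $\sigma_t$. If an algorithm with $S$ bits of memory and at most $R-1$ passes finds the parity with probability $2/3$, then $S+\ln N\ge N/(36R^4)$.*

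We prove the lemma in Section 2.4.

### 2.1 The Hard Pool

Let $m=R+1\le p/2$, $q=\lfloor(p-1)/m\rfloor\ge p/(2m)$ and $\delta=\sqrt{4\ln N/q}$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_N\in\{\pm1\}^q$ with $|\langle v_a,v_{a'}\rangle|\le\delta q$ for all $a\ne a'$.

Number the coordinates $0,\dots,p-1$, and choose $m$ disjoint blocks of size $q$ among the coordinates $1,\dots,p-1$. Let $v_a^t\in\mathbb R^p$ be $v_a$ placed in block $t$, with one exception: $v_a^{m}=0$ for even $a$.

The *base pool* contains $k$ copies of each of the following:

- the source $e_0-p\,v_1^1$;
- the edges $p\,(v_a^t-v_{\sigma_t(a)}^{t+1})$, for $t\in[R]$ and $a\in[N]$;
- the vectors $p\,e_j$, for $1\le j<p$.

The edges of $\sigma_t$ form segment $t$. All points that do not depend on the permutations are placed in segment $R$. The base pool has $n_0=k(RN+p)\le kpN$ points.

The source and the $R$ edges with $a=a_t$ are the *path points*. For $c\in[N]^m$ define
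$$\beta(c)=e_0+\frac1{pq}\sum_{t=1}^mv^t_{c_t}.$$

**Claim 2.2.** *In an odd instance, $\beta^*=\beta(a_1,\dots,a_m)$ satisfies $|\langle x,\beta^*\rangle|\le2\delta$ for every base point $x$. Hence every nonsingular fractional design has*
$$\beta^{*\top}\Sigma\beta^*\le4\delta^2k\qquad\text{and}\qquad(\Sigma^{-1})_{00}\ge\frac1{4\delta^2k}.$$

*Proof.* Path points have inner product zero with $\beta^*$. Since $\sigma_t$ is a permutation, every other edge has both endpoints off the path, so its inner product is at most $2\delta$ in absolute value. For $pe_j$ it is at most $1/q\le\delta$. Finally, Cauchy–Schwarz gives $1=\langle e_0,\beta^*\rangle^2\le(\Sigma^{-1})_{00}\,\beta^{*\top}\Sigma\beta^*$. ∎

**Claim 2.3.** *In an even instance with $k\ge3p$, some set of at most $2k/3$ base points contains at least $k/(6m)$ copies of every path point and satisfies*
$$(\Sigma^{-1})_{00}\le6m^2/k\qquad\text{and}\qquad\mathrm{tr}\,\Sigma^{-1}\le12m^2/k.$$

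*Proof.* Take $\lfloor k/(3m)\rfloor$ copies of each path point and $\lfloor k/(3p)\rfloor$ copies of each $pe_j$. The $m$ path points sum to $e_0$, so $\sum_{\rm path}\langle x,\beta\rangle^2\ge\beta_0^2/m$ for every $\beta$. Therefore $\Sigma\succeq\frac k6\,\mathrm{diag}(m^{-2},p,\dots,p)$. ∎

### 2.2 Proof of Theorem 1.1

We may assume $n\ge150kp^8$, since otherwise the memory hypothesis is void. Let $N$ be the largest even integer at most $n/(2kp^6)$, so that $N\ge n/(4kp^6)$. Each pool below has at most $2kp^6N$ points, and we pad it to size $n$ with zero vectors.

Take $m=\lfloor\rho^{1/3}\rfloor$ in part (a) and $m=\lfloor\rho^{1/2}\rfloor$ in part (b). We may assume $m\ge3$. Since $\delta^2\le8m\ln n/p$,
$$\delta^2m^2\le\frac1{125\alpha}\ \text{ in (a)},\qquad\qquad\delta^2m\le\frac1{125\alpha}\ \text{ in (b)}.\tag{2.1}$$

We show that the fractional optimum of every odd instance exceeds $\alpha$ times the integral optimum of every even instance. An $\alpha$-approximation then finds the parity. If it makes at most $m-2$ passes, Lemma 2.1 and $R^4\le p^2$ give $S+\ln n\ge n/(144kp^8)$, contradicting the hypothesis.

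**A- and E-optimality.** Both $pf_A$ and $f_E$ lie between $(\Sigma^{-1})_{00}$ and $\mathrm{tr}\,\Sigma^{-1}$. By the two claims, the ratio of the optima is at least $1/(48\delta^2m^2)>\alpha$.

**V-optimality.** Add $p^5n_0$ copies of $e_0/p$. Claim 2.2 remains true, because $1/p\le2\delta$. Every base point has squared norm at most $p^3$, so
$$p^3n_0\,(\Sigma^{-1})_{00}\le nf_V(\Sigma)\le2p^3n_0\,\mathrm{tr}\,\Sigma^{-1}.$$
The ratio is at least $1/(96\delta^2m^2)>\alpha$. Multiplying the pool by $p$ makes its entries integers.

**G-optimality.** Add a single point $\kappa e_0$, where $\kappa=\lceil2\delta\sqrt k\rceil\le3\delta\sqrt k$. In an odd instance, $b=1$ gives $\beta^{*\top}\Sigma\beta^*\le4\delta^2k+\kappa^2\le2\kappa^2$. Hence $f_G\ge\kappa^2(\Sigma^{-1})_{00}\ge1/2$.

In an even instance, take the design of Claim 2.3 and add a multiset of $\ell=\lfloor k/3\rfloor$ base vectors whose matrix $M=\sum yy^\top$ has maximum determinant. There are enough copies of each vector to do this.

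We use the standard exchange argument (see [17]). Write $\tau(x)=x^\top M^{-1}x$. Some member $y$ has $\tau(y)\le p/\ell$. Replacing $y$ by a base vector $x$ multiplies the determinant by at least $(1-\tau(y))(1+\tau(x))$, so $\tau(x)\le p/(\ell-p)\le6p/k$. Thus
$$f_G\le\max\{6p/k,\ 54\delta^2m^2\}<1/(2\alpha).$$

**A general criterion.** Define
$$1/f(\Sigma)=\min\{\beta(c)^\top\Sigma\beta(c):\ c\in[N]^m,\ c_1=1,\ c_m\text{ odd}\}.$$
The right side is positive, concave, monotone and homogeneous, so $f$ is a convex criterion. It measures how well a design separates zero from a finite list of alternatives, as in model discrimination [4].

In an odd instance, $f\ge1/(4\delta^2k)$ by Claim 2.2. In an even instance, every listed $c$ has an index $t$ with $c_t=a_t$ and $c_{t+1}\ne a_{t+1}$. The $t$-th path edge then has inner product at least $1-\delta\ge1/2$ with $\beta(c)$. So the design of Claim 2.3 has $f\le24m/k$, and the ratio is at least $1/(96\delta^2m)>\alpha$. ∎

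### 2.3 Proof of Theorem 1.4

Part (a) is Theorem 1.1 for E-optimality with $b=k=3p$.

For (b), use one copy of each base point, and consider the regression problem $\min_{\beta_0=1}\max_x|\langle x,\beta\rangle|$. In an odd instance its value is at most $2\delta$. In an even instance it is at least $1/m$, because the path points sum to $e_0$. Choose $m$ as in Theorem 1.1(a) with $\alpha^2$ in place of $\alpha$, and apply Lemma 2.1.

For (c), let $R=\lfloor(p-2)/3\rfloor$ and take an even $N=\Theta(n/p)$ with $2(RN+1)\le n$. For $t\le R$, redefine $v_a^t$ as $(1,a,a^2)$ placed in a block of three coordinates. Let $v_a^{R+1}$ occupy one further coordinate, with value $a\bmod2$. Maximize $\beta_0$ subject to
$$|\langle e_0-v_1^1,\beta\rangle|\le1,\qquad|\langle v_a^t-v^{t+1}_{\sigma_t(a)},\beta\rangle|\le1\quad\text{for all }t,a.$$

In an even instance, summing along the path gives $\beta_0\le R+1$.

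In an odd instance, put $\eta=N^{-2R}$. Choose $\beta_0=R+1+\eta$, give the coordinate of layer $R+1$ the value $\eta$, and choose block $t\le R$ so that
$$\langle v_a^t,\beta\rangle=R+1-t+\eta-N^{-2t}(a-a_t)^2 .$$
Every path constraint has value $1$. Every other constraint has value in $[0,1]$, because $1\le(a-a_t)^2\le N^2$ off the path. So the optimum exceeds $R+1$, and Lemma 2.1 applies. ∎

### 2.4 Main Chasing Lemma: Proof of Lemma 2.1

We use the following known inequality, derived in the appendix from [5].

**Claim 2.4.** *If a distribution $\omega$ on permutations $\sigma$ of $[N]$ gives $\sigma(a)$ the law $\omega_a$, then $\sum_a\mathrm{KL}(\omega_a\|\mathrm{unif})\le2\,\mathrm{KL}(\omega\|\mathrm{unif})$.*

Draw the permutations independently and uniformly. Fix the algorithm's coins so that it still succeeds with probability $2/3$, and assume it makes exactly $R-1$ passes.

During pass $j$, reveal the memory state after each segment, and at the end of the pass reveal $a_{j+1}$. Let $H_j$ be everything revealed in the first $j$ passes.

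Each revealed item is a function of one permutation and of earlier items. By induction, the permutations remain independent given the revealed items. Moreover, an item changes the conditional law only of the permutation that produced it.

Let $d_j$ be the expected total variation distance between the law of $a_{j+2}$ given $H_j$ and the uniform law. Then $d_0=0$.

Fix $1\le j\le R-1$. Let $G$ consist of $H_{j-1}$ and the states after segments $R,\dots,j+1$ of pass $j$. The observation above has two consequences:

- $a_{j+1}=\sigma_j(a_j)$ has the same law given $G$ as given $H_{j-1}$;
- $\sigma_{j+1}$ has the same law given $H_j$ as given $G$.

Let $e_G(a)\in[0,1]$ be the distance from uniform of the law of $\sigma_{j+1}(a)$ given $G$. Then
$$d_j=\mathbb E\,e_G(a_{j+1})\le d_{j-1}+\mathbb E\,\frac1N\sum_ae_G(a)\le d_{j-1}+\sqrt{I(\sigma_{j+1};G)/N}.$$
The last step uses Cauchy–Schwarz, Pinsker's inequality and Claim 2.4.

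The mutual information is at most the entropy of $G$, which is at most $R^2(S+\ln N)$. Hence $d_{R-1}\le R^2\sqrt{(S+\ln N)/N}$. The output is a function of $H_{R-1}$, so it is correct with probability at most $1/2+d_{R-1}$. Thus $d_{R-1}\ge1/6$, which proves the lemma. ∎

## 3 Algorithms via Reweighting

In this section we prove Theorem 1.2. Multiply the points by $\sqrt k$ and put $\mu=s/k$. A *design* is now a vector $\mu\in[0,b/k]^n$ with $\sum_i\mu_i\le1$. We identify it with its matrix $\Sigma=\sum_i\mu_ix_ix_i^\top$.

The algorithm keeps a growing set $W$ of stored points. A first pass stores $k$ points and a basis of $\mathbb R^p$. Let $\mathrm{val}(W)$ be the infimum of $f$ over designs supported on $W$. For $Q\succeq0$, let $h_W(Q)$ be the maximum of $\langle Q,\Sigma\rangle$ over those designs.

### 3.1 Flagging Rounds

Every unstored point has a weight, initially $1$. A *round* has three steps.

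1. Draw $M$ independent samples from the unstored points, in proportion to their weights, and add them to $W$.
2. Choose a *query* $Q\succeq0$. Let $\tau$ be the $k$-th largest value of $x_i^\top Qx_i$ over $i\in W$.
3. *Flag* the set $F=\{i\notin W:x_i^\top Qx_i>\tau\}$, and double the weights in $F$.

The weight of a point can be recomputed from past queries, so a round takes one pass with reservoir sampling. Our queries are determined by the stored points and their arrival times, so they need not be stored.

**Lemma 3.1.** *Let $L=\lceil\log_2(en)\rceil$. Run at most $T$ rounds with $M=\lceil T((p^2+k+1)\ln(n+1)+\ln(T/\zeta))\rceil$. With probability at least $1-\zeta$, no point is flagged more than $L$ times. Moreover, in every round $\tau\le h_W(Q)$, and every design $\mu$ on the whole pool satisfies*
$$\sum_{i\notin F}\mu_i\,x_i^\top Qx_i\le h_W(Q).\tag{3.1}$$

*Proof.* The sets $\{i:x_i^\top Qx_i>\tau\}$ have VC dimension at most $p^2+1$, and $F$ arises from such a set by deleting fewer than $k$ points. So there are at most $(n+1)^{p^2+k+1}$ candidates for $F$.

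With probability at least $1-\zeta$, in every round the sample meets each candidate that holds a $1/T$ fraction of the unstored weight. The sample misses $F$. Hence the unstored weight never exceeds $n(1+1/T)^T\le en$, which proves the first statement.

The $k$ best stored points, with weight $1/k$ each, form a design, so $\tau\le h_W(Q)$. These points can hold all the mass, and no unflagged point outside $W$ scores higher than any of them. This gives (3.1). ∎

From now on we assume the event in Lemma 3.1.

### 3.2 Whitening

Run $L+1$ rounds. In round $j$ query $\Sigma_j^{-1}$, where $\Sigma_j$ has maximum determinant among designs on $W$. First-order optimality gives $h_W(\Sigma_j^{-1})=p$.

Every point that is still unstored escaped flagging in some round $j$, and so has $x_i^\top\Sigma_j^{-1}x_i\le p$. Change coordinates so that the average of the $\Sigma_j$ is $I$. This preserves both classes of criteria and multiplies $f_D$ by a constant. Then
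$$I\text{ is a design on }W,\qquad\|x_i\|^2\le P:=(L+1)p\quad\text{for all }i\notin W.\tag{3.2}$$

In any design, the unstored points contribute at most $PI$. Replace their contribution by $PI$ and divide by $P+1$. The result is a design on $W$, so (A1) and (A2) give $\mathrm{val}(W)\le(P+1)\mathrm{OPT}$.

It therefore suffices to run $\lceil\varepsilon^{-1}\ln(P+1)\rceil$ *epochs*, each with the following guarantee:

> If $v=\mathrm{val}(W)>\alpha\,\mathrm{OPT}$ at the start, then $\mathrm{val}(W)\le(1-\varepsilon)v$ at the end.

We cut each epoch off at the round bound proved below, so OPT need not be known. If the final infimum is not attained, use a slightly smaller $\alpha$.

To analyze an epoch, put $\theta=v/\alpha>\mathrm{OPT}$ and fix a design $\mu^*$ with $f(\Sigma^*)\le\theta$. Recall that $(1-4\varepsilon)\alpha=1$.

### 3.3 Slowly Moving Queries

The first tool is standard, and we prove it in the appendix.

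**Claim 3.2.** *Let $\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$ be nonempty compact convex sets of PSD matrices of trace at most $1$. Let $Z_t$ minimize $\Psi(Z)=\mathrm{tr}(Z\ln Z)$ over $\mathcal C_t$. Then $-1-\ln p\le\Psi(Z_t)\le0$, and for $t\le s$,*
$$\|Z_s^{1/2}-Z_t^{1/2}\|_F^2\le\Psi(Z_s)-\Psi(Z_t).$$

The second tool is proved in Section 3.7.

**Lemma 3.3** (main drift lemma). *Let $r\in\{1,2\}$ and $\gamma,\Gamma>0$, and let $\nu\ge0$ have total mass at most $1$. Suppose each index lies in at most $L$ of the sets $F_1,\dots,F_T$. Suppose that numbers $u_{t,i}\ge0$ and $\psi_1\le\dots\le\psi_T\le\psi_1+\Gamma$ satisfy*

*(i) $\sum_{i\notin F_t}\nu_iu_{t,i}^2\le1$ for all $t$;*

*(ii) $\sum_{i\in F_t}\nu_iu_{t,i}^r\ge\gamma$ for all $t$;*

*(iii) $(u_{s,i}-u_{t,i})^2\le\psi_s-\psi_t$ for all $t\le s$ and all $i\in\bigcup_jF_j$.*

*Then*
$$T\le\big\lceil L\max\{2,8/\gamma\}\big\rceil\Big(1+\big(8L\,\Gamma^{r/2}/\gamma\big)^{2/(r+2)}\Big).$$

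### 3.4 Convex Criteria

Put $\lambda=(1-\varepsilon)\alpha$ and $\mathcal K=\{\Sigma:f(\Sigma)\le\theta\}$, and define
$$\mathcal C_W=\{Z\succeq0:\ h_W(Z)\le1,\ \langle Z,\Sigma\rangle\ge\lambda\text{ for all }\Sigma\in\mathcal K\}.$$
This set is closed and convex, and it shrinks as $W$ grows. By (3.2), its members have trace at most $1$.

If $\mathrm{val}(W)>\lambda\theta=(1-\varepsilon)v$, then $\mathcal C_W$ is nonempty. Indeed, by (A2) the convex set $\mathcal K$ contains no matrix $\lambda\Sigma$ with $\Sigma$ a design on $W$. So some $Z\ne0$ has $\inf_{\Sigma\in\mathcal K}\langle Z,\Sigma\rangle\ge\lambda\langle Z,\Sigma'\rangle$ for every design $\Sigma'$ on $W$. Property (A1) forces $Z\succeq0$, and we rescale so that $h_W(Z)=1$.

While $\mathcal C_W$ is nonempty, query its $\Psi$-minimizer $Z_t$. Apply Lemma 3.3 with
$$r=2,\qquad\nu=\mu^*,\qquad u_{t,i}=\|Z_t^{1/2}x_i\|,\qquad\psi_t=P\,\Psi(Z_t).$$

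Condition (i) is (3.1). Since $\langle Z_t,\Sigma^*\rangle\ge\lambda$, condition (ii) holds with $\gamma=\lambda-1=3\varepsilon\alpha$. Condition (iii) follows from Claim 3.2 and (3.2), with $\Gamma=P(1+\ln p)$. The epoch ends within $\widetilde O(1+(p/\alpha)^{1/2})$ rounds.

### 3.5 Minimax Criteria

Let $\phi_W(B)$ be the infimum of $\langle B,\Sigma^{-1}\rangle$ over nonsingular designs on $W$. It is concave and upper semicontinuous in $B$, and it decreases as $W$ grows. By the minimax theorem, $\mathrm{val}(W)=\max_{B\in\mathcal B}\phi_W(B)$.

**Lemma 3.4.** *For any $B\in\mathcal B$, we can achieve $\phi_W(B)<(1-2\varepsilon)v$ in $\widetilde O(1+(p/\alpha)^{1/3})$ rounds.*

*Proof.* With $U$ ranging over $p\times p$ matrices,
$$\langle B,\Sigma^{-1}\rangle=\max_U\big\{2\langle B^{1/2},U\rangle-\langle UU^\top,\Sigma\rangle\big\}.$$
Allowing singular designs on the right does not change the infimum over designs, as one sees by mixing with $I$. The minimax theorem, followed by optimization over the scale of $U$, gives
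$$\phi_W(B)=\max\{\langle B^{1/2},U\rangle^2:\ h_W(UU^\top)\le1\}.$$

Put $\lambda=(1-2\varepsilon)\alpha$. Until the goal is reached, the shrinking convex set
$$\{U:\ h_W(UU^\top)\le1,\ \langle B^{1/2},U\rangle\ge\sqrt{\lambda\theta}\}$$
is nonempty. Let $U_t$ be its element of least Frobenius norm, and query $U_tU_t^\top$. By (3.2), $\|U_t\|_F\le1$. By minimality,
$$\|U_s-U_t\|_F^2\le\|U_s\|_F^2-\|U_t\|_F^2\qquad(t\le s).\tag{3.3}$$

Let $U_*=(\Sigma^*)^{-1}B^{1/2}/\sqrt\theta$ and $g_i=\max\{1,\|U_*^\top x_i\|\}$. Note that
$$\sum_i\mu_i^*\|U_*^\top x_i\|^2=\langle B,(\Sigma^*)^{-1}\rangle/\theta\le1.$$
Applying Cauchy–Schwarz and (3.1) to the unflagged terms, we obtain
$$\sqrt\lambda\le\frac{\langle B^{1/2},U_t\rangle}{\sqrt\theta}=\sum_i\mu_i^*\langle U_*^\top x_i,U_t^\top x_i\rangle\le1+\sum_{i\in F_t}\mu_i^*g_i\|U_t^\top x_i\|.\tag{3.4}$$

Now apply Lemma 3.3 with
$$r=1,\qquad\nu_i=\mu_i^*g_i^2/2,\qquad u_{t,i}=\|U_t^\top x_i\|/g_i,\qquad\psi_t=P\|U_t\|_F^2.$$
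The mass of $\nu$ is at most $1$, and (i) follows from (3.1). By (3.4), condition (ii) holds with $\gamma=(\sqrt\lambda-1)/2\ge\varepsilon\sqrt\alpha/2$. Condition (iii) follows from (3.2), (3.3) and $g_i\ge1$, with $\Gamma=P$. ∎

It remains to show that an epoch needs only a few matrices $B$. Fix a design $\bar\Sigma$ on $W$ with $f(\bar\Sigma)\le2v$. For $B\in\mathcal B$, the matrix $\widehat B=\bar\Sigma^{-1/2}B\bar\Sigma^{-1/2}/(2v)$ has trace at most $1$.

Consider the shrinking compact convex set
$$\{B\in\mathcal B:\ \phi_W(B)\ge(1-\varepsilon)v\}.$$
While it is nonempty, choose $B_j$ in it minimizing $\Psi(\widehat B_j)$, and apply Lemma 3.4 to $B_j$. When the set is empty, the epoch has succeeded.

After step $j$, some design $\Sigma'$ on $W$ has $\langle B_j,\Sigma'^{-1}\rangle\le(1-2\varepsilon)v$. Let $\Sigma''=(1-\varepsilon/2)\Sigma'+(\varepsilon/2)\bar\Sigma$. If there is a step $j+1$, then
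$$\langle B_j,\Sigma''^{-1}\rangle\le(1-3\varepsilon/2)v,\qquad\langle B_{j+1},\Sigma''^{-1}\rangle\ge(1-\varepsilon)v.$$

The matrix $Y=\bar\Sigma^{1/2}\Sigma''^{-1}\bar\Sigma^{1/2}$ has operator norm at most $2/\varepsilon$. Using the identity $A^2-C^2=(A-C)A+C(A-C)$, we get
$$\frac\varepsilon4\le\langle\widehat B_{j+1}-\widehat B_j,Y\rangle\le\frac4\varepsilon\,\|\widehat B_{j+1}^{1/2}-\widehat B_j^{1/2}\|_F.$$
By Claim 3.2, there are at most $1+256(1+\ln p)/\varepsilon^4$ steps.

This proves Theorem 1.2(b) for any given $\mathcal B$, and in particular for A- and E-optimality. For V-optimality, $\mathcal B$ is a single matrix, which one pass computes.

### 3.6 G- and D-Optimality

**G-optimality.** Here $\mathcal B$ depends on the entire pool. Run a second flagging process, with its own store $W'$, for $J=\lceil L/\varepsilon\rceil$ rounds.

In round $j$, apply the preceding algorithm with factor $\alpha'=(1-\varepsilon)\alpha$ to the criterion $\max_{i\in W'}x_i^\top\Sigma^{-1}x_i$. Let $\Sigma_j$ be its output, and query $\Sigma_j^{-1}$.

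The restricted optimum is at most OPT. Hence every point that is in $W'$ or unflagged satisfies $x_ix_i^\top\preceq\alpha'\,\mathrm{OPT}\cdot\Sigma_j$. For each point, this holds in at least $J-L$ rounds. So the average of the $\Sigma_j$ has
$$f_G\le\frac{\alpha'\,\mathrm{OPT}}{1-L/J}\le\alpha\,\mathrm{OPT}.$$

**D-optimality.** After whitening, run $T=\lceil L(L+1)/\varepsilon^2\rceil$ rounds. In round $t$, let $\Sigma_t$ maximize $\det(\Sigma+\varepsilon I)$ over designs on $W$, and query $Z_t=(\Sigma_t+\varepsilon I)^{-1}$. Then $h_W(Z_t)\le p$ and $Z_t\preceq I/\varepsilon$.

Let $\mu^*$ be an optimal design. Some round has $\mu^*(F_t)\le L/T$, and in that round
$$\langle Z_t,\Sigma^*\rangle\le p+\frac LT\cdot\frac P\varepsilon\le(1+\varepsilon)p.$$
By the AM–GM inequality, the design $(\Sigma_t+\varepsilon I)/(1+\varepsilon)$ has approximation ratio at most $(1+\varepsilon)^2\le\alpha$.

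**Memory and failure probability.** In all cases we run $\widetilde O(1)$ flagging processes, each for $T=\widetilde O(\sqrt p)$ rounds. Choose $\zeta$ so that their failure probabilities sum to at most $1/3$. Each process stores $O(TM)=\widetilde O(p^3+pk)$ points. Given Lemma 3.3, this completes the proof of Theorem 1.2.

### 3.7 Main Drift Lemma: Proof of Lemma 3.3

Let $J=\lceil L\max\{2,8/\gamma\}\rceil$ and $K=\lfloor T/J\rfloor$, and assume $K\ge1$. Split the first $KJ$ rounds into $K$ windows of $J$ consecutive rounds.

We have $\sum_t\nu(F_t)\le L$, and $\psi$ increases by at most $\Gamma$ in total. So in some window the union $F$ of the sets $F_t$ has $\nu(F)\le2L/K$, and $\psi$ increases by at most $\Delta^2:=2\Gamma/K$.

Let $\underline u_i$ be the minimum of $u_{t,i}$ over this window. Each index is unflagged in at least $J/2$ of its rounds. Summing (i) over the window gives $\sum_i\nu_i\underline u_i^2\le2$, and hence $\sum_i\nu_i\underline u_i^r\le2$.

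By (iii), $u_{t,i}\le\underline u_i+\Delta$ throughout the window for every $i\in F$. Summing (ii) therefore gives
$$J\gamma\le L\sum_{i\in F}\nu_i(\underline u_i+\Delta)^r\le4L+2L\,\nu(F)\Delta^r.$$

Since $4L\le J\gamma/2$ and $2L\le J$,
$$\gamma\le2\nu(F)\Delta^r\le8L\,\Gamma^{r/2}K^{-1-r/2}.$$
Solving for $K$ and using $T<J(K+1)$ proves the lemma. ∎

## 4 Concluding Remarks and Open Questions

One rounding theorem serves all the criteria of [1], but their relaxations need polynomially different numbers of passes. Two questions remain.

**High accuracy.** Our lower bounds are $\widetilde\Omega(p^{1/3})$ passes at constant accuracy and $\Omega(p)$ passes for exact linear programming. At inverse-polynomial accuracy, interior point methods use about $\sqrt p$ passes [16]. We do not know the right exponent in that regime.

**Running time.** Our algorithms solve convex subproblems on the stored points exactly, and we have not counted that cost. Our lower bounds do not constrain running time when the whole pool fits in memory. It would be useful to reach the optimal number of passes with nearly linear work per pass.

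## Appendix A Missing Proofs

**Proof of Claim 2.4.** The permanent inequality of Carlen, Lieb and Loss [5] states that, for a uniform permutation $\sigma$ and nonnegative functions $g_a$ on $[N]$,
$$\mathbb E\prod_ag_a(\sigma(a))\le\prod_a\Big(\frac1N\sum_cg_a(c)^2\Big)^{1/2}.$$
Take $g_a=\sqrt{N\omega_a}$, so that the right side equals $1$. The variational formula for relative entropy gives
$$\mathrm{KL}(\omega\|\mathrm{unif})\ge\mathbb E_\omega\sum_a\ln g_a(\sigma(a))=\tfrac12\sum_a\mathrm{KL}(\omega_a\|\mathrm{unif}).\qquad∎$$

**Proof of Claim 3.2.** If $\mathrm{tr}\,Z=z\le1$, then $0\ge\Psi(Z)\ge z\ln(z/p)\ge-1-\ln p$.

The range of $Z_s$ lies in the range of $Z_t$. Otherwise $\Psi$ would have derivative $-\infty$ at $Z_t$ in the feasible direction $Z_s-Z_t$. Restrict to the range of $Z_t$.

Let $(a_i,y_i)$ and $(c_j,w_j)$ be the eigenpairs of $Z_s$ and $Z_t$. First-order optimality gives $\langle\ln Z_t+I,Z_s-Z_t\rangle\ge0$, so
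$$\Psi(Z_s)-\Psi(Z_t)\ge\sum_{i,j}\langle y_i,w_j\rangle^2\Big(a_i\ln\frac{a_i}{c_j}-a_i+c_j\Big)\ge\sum_{i,j}\langle y_i,w_j\rangle^2(\sqrt{a_i}-\sqrt{c_j})^2.$$
The second step uses $\ln x\le x-1$ with $x=\sqrt{c_j/a_i}$. The last sum equals $\|Z_s^{1/2}-Z_t^{1/2}\|_F^2$. ∎
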